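# High-Precision State Tomography with Bound Entanglement: PPT States and LOCC Approximate Every PPT Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tomography of a $D$-dimensional state whose copies are divided among sites that exchange only classical messages. We show that entanglement from which no ebit can be distilled recovers the rate of unrestricted collective measurements at high precision. With a fixed number of sites and a suitable shared state with positive partial transpose (PPT), $O(D^2/\varepsilon^2)$ copies suffice for trace distance $\varepsilon$, once $\varepsilon$ is small enough in terms of $D$. For two $d$-dimensional sites this rate is $d^4/\varepsilon^2$. When $\varepsilon\le c/d$, order $d^5/\varepsilon^2$ copies are necessary if the shared state is removed or the communication is one-way.

The main ingredient is a general simulation theorem. Every PPT channel between finite-dimensional multipartite systems can be approximated to any diamond norm error by local operations, three rounds of classical communication, and a shared PPT state. No postselection is used. Hence the PPT channels are exactly the closure of LOCC assisted by PPT states. The assisting state depends on the channel and the error, and it is very large.

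## 1 Introduction

State tomography asks for a classical description of a quantum state, given independent copies of it. Its cost depends on the entanglement available to the measurement. In dimension $D$, arbitrary joint measurements reach trace distance $\varepsilon$ with order $D^2/\varepsilon^2$ copies [HHJ+17, OW16]. Single-copy measurements need order $D^3/\varepsilon^2$ [CHL+23].

In [KLMR26], Keskin, Luo, Majid, and Radzihovsky completed the interpolation between these rates, following [CLL24, PSW26]. If $k\le D^2$ copies are measured at a time, the answer is $D^3/(\sqrt k\,\varepsilon^2)$. This says how many copies an optimal measurement must span. It does not say what kind of entanglement the measurement needs.

That question becomes concrete when each copy is divided among sites restricted to local operations and classical communication (LOCC). With enough ebits, the sites can teleport everything to one place. At the other end lie the PPT states, which can be entangled but cannot be distilled [HHH98]. No supply of them lets the sites transmit a qubit faithfully. We therefore ask:

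> *Does tomography at the collective rate require distillable entanglement between the sites?*

### 1.1 Our Results

At high precision the answer is no. We prove this by determining, up to closure, everything that LOCC can do with PPT states.

There are $m\ge2$ sites, and every register is finite-dimensional and belongs to one site. For $T\subseteq[m-1]$, let $A^{\Gamma_T}$ be the transpose of $A$ on all registers at the sites in $T$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

**Definition 1.1 (PPT).** An operator $A$ is *PPT* if $A^{\Gamma_T}\succeq0$ for every $T\subseteq[m-1]$, including $T=\emptyset$. This covers every bipartition of the sites. A POVM is PPT if all its effects are. A channel is PPT if its Choi state is, where each reference register is at the site of the corresponding input.

**Definition 1.2 (Protocols).** An *LOCC protocol* has finitely many rounds, followed by local operations. In a round, each site applies an instrument with finitely many outcomes to its registers and broadcasts the outcome. Local quantum memory is unlimited. The protocol is *PPT-assisted* if the sites also start with a PPT state that is independent of the input. With two sites, it is *one-way* if its only message goes from Alice (site 1) to Bob (site 2).

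**Problem 1.3 (Distributed tomography).** Let $\rho$ be an unknown state on $\mathbb C^{d_1}\otimes\cdots\otimes\mathbb C^{d_m}$, and let $D=\prod_a d_a$. Site $a$ receives the $a$th factor of each copy. For every $\rho$, site $m$ must output a state $\widehat\rho$ such that $\frac12\|\widehat\rho-\rho\|_1\le\varepsilon$ with probability at least $2/3$.

**Theorem 1.4 (The collective rate from PPT states).** For all $d_1,\dots,d_m\ge2$ there is $\varepsilon_0>0$, depending on these dimensions, with the following property. For $0<\varepsilon\le\varepsilon_0$, a two-round PPT-assisted protocol solves Problem 1.3 using at most
$$100\cdot2^m\,\frac{D^2}{\varepsilon^2}$$
copies.

For fixed $m$, this matches the lower bound for unrestricted measurements [HHJ+17]. The following baselines show that the shared state and the interaction are both needed.

**Proposition 1.5 (Either resource alone is insufficient).** There is an absolute constant $c>0$ such that, for $m=2$, $d_1=d_2=d\ge2$, and $0<\varepsilon\le c/d$, solving Problem 1.3 requires $n\gtrsim d^5/\varepsilon^2$ copies for

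1. LOCC protocols with any number of rounds, and
2. one-way PPT-assisted protocols.

Theorem 1.4 rests on the next result, which is our main contribution and has no restriction to a precision regime.

**Theorem 1.6 (PPT channels from PPT states).** Let $\mathcal E$ be a PPT channel between $m$-partite systems $X$ and $Y$, and let $0<\delta<1/2$. Some three-round PPT-assisted protocol implements a channel $\mathcal E'$ with
$$\|\mathcal E'-\mathcal E\|_\diamond\le\delta .$$
The assisting state has $\operatorname{poly}(m,\dim X,\dim Y,\log(1/\delta))$ qubits. If only site $m$ has an output, two rounds suffice. If in addition $m=2$, these consist of one message from Bob and one reply from Alice.

Rains introduced PPT channels as a tractable relaxation of LOCC [Rai99, Rai01]. Their standard implementation from PPT states is postselected and succeeds with probability $(\dim X)^{-2}$ [CDKL01]. Theorem 1.6 removes the postselection and so gives the relaxation an operational meaning.

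**Corollary 1.7 (Operational meaning of PPT).**

1. The PPT channels are the closure of the channels implemented by PPT-assisted protocols.
2. If the Choi state of a channel and all its partial transposes are positive definite, a PPT-assisted protocol implements the channel exactly.
3. For every finite ensemble of states, the optimal discrimination probability under PPT measurements equals its supremum over PPT-assisted protocols.
4. For every bipartite state, the distillable entanglement under PPT channels equals that under PPT-assisted protocols, where the assisting state may depend on the number of copies.

Our constructions are not efficient. In Theorem 1.4, the number of assisting qubits is exponential in the number of copies, and the proof needs $\varepsilon_0$ to be exponentially small in $D$. We leave open whether that theorem holds at constant $\varepsilon$.

**Organization.** Section 2 describes the ideas, Section 3 discusses earlier work, and Section 4 lists standard facts. Section 5 derives Theorems 1.4 and 1.6 from two constructions, which are given in Sections 6 and 7. Section 8 proves Proposition 1.5.

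## 2 Technical Overview

We construct a PPT measurement that attains the collective rate and then implement it using Theorem 1.6.

### 2.1 The Simulation Theorem from a Delayed Choice

Suppose that the sites teleport their inputs into the Choi state of $\mathcal E$. The channel then acts after a random Weyl error $e$, which in general cannot be corrected afterward. For each $e$, a different PPT state $\omega_e$ would have given the right answer. The sites need to choose $\omega_e$ after its input registers have been measured.

If site $m$ held a purification of those registers, it could make this choice by a local unitary. Such a purification contains ebits. We encrypt it with a secret random unitary and prepare one classical key for each $e$. The key for $e$ turns the purification into $\omega_e$ and maximally mixed garbage. Conditioned on one key, the state is PPT. Several keys together could expose the ebits, so we store the keys in a quantum memory from which the sites can read only one.

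### 2.2 Making the Resource PPT

Security against LOCC does not imply a positive partial transpose, so a further step is needed. Take two sites. The state just described has the form
$$\sigma_0=L+H_0 ,$$
where $L$ collects the terms involving at most one key and $H_0$ collects the correlations between keys.

Repeat the construction for the family $\omega_e^\Gamma$, which also consists of states. The terms involving one key are the partial transposes of the previous ones, so we obtain a state
$$\sigma_1=L^\Gamma+H_1 .$$
We design the memory so that $H_0^\Gamma$ and $H_1^\Gamma$ have tiny trace norm. The operator
$$L+H_0+H_1^\Gamma$$
is then close to $\sigma_0$, and its partial transpose is close to $\sigma_1$. Adding a separable operator of tiny trace makes both positive.

### 2.3 The Measurement

Partial transposition sends $(I+iK/\sqrt n)^{\otimes n}$ to an operator of the same form. We use these operators, multiplied by a Gaussian factor in $K$, as the Fourier coefficients of a measurement. The Gaussian noise needed for positivity depends on the input state, and each partial transpose imposes its own requirement. We estimate all these requirements from a random half of the copies and add them. Each contributes only $2D$ to the total variance.

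## 3 Related Work

**Tomography with restricted measurements.** The tradeoff for $k$-copy measurements is due to [CLL24, PSW26, KLMR26], and Nayak and Zhou treat bounded rank [NZ26]. Acharya, Dharmavarapu, Liu, and Yu study measurements on individual qubits [ADLY25]. For two $d$-dimensional sites, Tirone, Mele, Giovannetti, and Lami give an LOCC protocol using $O(d^6/\varepsilon^2)$ copies [TMGL26]. Our lower bounds use the reduction to Fisher information in [KLMR26].

**PPT operations and activation.** The Horodeckis showed that bound entanglement can be activated [HHH99]. Cirac, Dür, Kraus, and Lewenstein gave the postselected implementation of PPT channels [CDKL01]. Activation with small success probability was developed further in [EVWW01, Ish04, Mas06]. We know of no earlier implementation of general PPT channels from PPT states without postselection.

Aubrun and Lancien showed that two random states on $\mathbb C^d\otimes\mathbb C^d$ can typically be distinguished with constant bias by PPT measurements, but only with bias of order $d^{-1/2}$ by LOCC [AL15]. By Corollary 1.7, PPT states close this gap.

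**Sources of the techniques.** Combining an encrypted computation with memories that release one key is the idea of one-time programs [GKR08, BGS13]. Quantum garbling is studied in [BY22], and Liu constructs one-time memories against LOCC adversaries [Liu14]. Our memory is a form of data hiding [DLT02]. Data hiding was used to place a PPT state near a strongly entangled state in the construction of secret key from bound entanglement [HHHO05]. The step specific to our argument is to build a separate program for each partial transpose and join them into one state. Section 7 is guided by the Gaussian limit of collective measurements [KG09], but does not use that theory.

## 4 Preliminaries

We write $|X|$ for the dimension of a system, $|A|=(A^\dagger A)^{1/2}$ for an operator, and $\langle A,B\rangle=\operatorname{Tr}(A^\dagger B)$. The operator $A^{(j)}$ acts as $A$ on copy $j$ and as the identity elsewhere.

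### 4.1 Partial Transposes and Teleportation

Each $\Gamma_T$ preserves traces, Hermiticity, and the Frobenius inner product, and $\Gamma_T\Gamma_{T'}=\Gamma_{T\triangle T'}$. It commutes with operations at site $m$ and with permutations of the copies. Tensor products and LOCC preserve the PPT property.

**Fact 4.1.** The map $A\mapsto\operatorname{Tr}(A)I-A^{\mathsf T}$ is completely positive, because its Choi matrix is $I-\mathsf{Swap}$.

Let $\Phi$ be the maximally entangled state between $X$ and a copy $X'$, and let $\mathsf J(\mathcal N)$ be the normalized Choi state of a channel on $X$, with reference $X'$. Let $P_e$ range over the $|X|^2$ tensor products of local Weyl operators.

**Fact 4.2 (Gate teleportation).** The vectors $|\Phi_e\rangle=(P_e^\dagger\otimes I)|\Phi\rangle$ form an orthonormal basis of $XX'$ that is a product of local bases. They satisfy
$$\langle\Phi_e|\,A\otimes\mathsf J(\mathcal N)\,|\Phi_e\rangle=|X|^{-2}\,\mathcal N(P_eAP_e^\dagger).$$

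### 4.2 Fisher Information

For a finite POVM $M$ on $n$ copies, $J_M(\rho)$ is the Fisher information matrix of its outcome. The coordinates are taken in a Frobenius-orthonormal basis of traceless Hermitian perturbations of $\rho$. Refining $M$ cannot decrease this matrix.

**Fact 4.3.** Suppose a state $\Omega$ has derivative $\xi$ supported within the support of $\Omega$. Every measurement has Fisher information at most
$$\|\xi\|_\Omega^2=\operatorname{Tr}(\xi\,\Omega^{-1/2}\xi\,\Omega^{-1/2}).$$
In particular, each diagonal entry of $J_M(I/D)$ is at most $nD$.

This follows from the Braunstein–Caves inequality [BC94] and $2/(p+q)\le1/\sqrt{pq}$. The next fact results from comparing the two mutual information bounds in [KLMR26, Sections 6 and 7].

**Fact 4.4 ([KLMR26]).** There are absolute constants $C_0,c_0>0$ such that the following holds for all sufficiently large $D$ and all $\varepsilon\le c_0$. If $M$ estimates every state to trace distance $\varepsilon$ with probability at least $2/3$, then
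$$\sup_{\|\rho-I/D\|_{\rm op}\le C_0\varepsilon/D}\operatorname{Tr}J_M(\rho)\gtrsim\frac{D^5}{\varepsilon^2}.$$

**Fact 4.5 ([GB02]).** A bipartite Hermitian matrix $\rho$ with trace one and $\|\rho-I/D\|_F\le1/D$ is a separable state.

## 5 Proof of the Main Results

We use two constructions, proved in Sections 6 and 7.

**Proposition 5.1 (Delayed choice of a PPT state).** Let $R$ be an $m$-partite system and $Q$ a register at site $m$. Let $(\omega_e)_{e\in\mathcal I}$ be a finite family of PPT states on $RQ$, each with marginal $I/|R|$ on $R$. For every $0<\delta<1/2$, there are a system $M$, a PPT state $\sigma$ on $RM$, and one-round LOCC channels $\Lambda_e:M\to Q$ such that
$$\|(\mathrm{id}_R\otimes\Lambda_e)(\sigma)-\omega_e\|_1\le\delta\qquad\text{for every }e\in\mathcal I .$$
In $\Lambda_e$, messages are sent only to site $m$. The system $M$ has $\operatorname{poly}(m,|R|,|Q|,|\mathcal I|,\log(1/\delta))$ qubits.

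**Proposition 5.2 (A PPT measurement at the collective rate).** Fix $d_1,\dots,d_m$. For all sufficiently large $n$, there is a finite PPT POVM on $3n$ copies whose outcome determines a state $\widehat\rho$ such that, for every $\rho$,
$$\Pr\Big[\|\widehat\rho-\rho\|_F\le11\sqrt{2^mD/n}\Big]\ge0.9 .$$

*Proof of Theorem 1.6.* Let $P'_q$ range over the products of local Weyl operators on $Y$. Let $Q$ be a register at site $m$ that holds $q$. For each Weyl label $e$ on $X$, define
$$\mathcal N_e(A)=\frac1{|Y|^2}\sum_qP'_q\,\mathcal E(P_e^\dagger AP_e)\,P_q'^\dagger\otimes|q\rangle\langle q|,\qquad\omega_e=\mathsf J(\mathcal N_e).$$
For each $q$, the corresponding block of $\omega_e$ is proportional to a local unitary conjugate of $\mathsf J(\mathcal E)$. Hence $\omega_e$ is PPT. Averaging over $q$ completely depolarizes $Y$, so the marginal on $R=X'Y$ is maximally mixed.

Apply Proposition 5.1 with error $\delta/|X|^2$, and let the sites share the resulting state $\sigma$. They proceed as follows.

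1. They measure $XX'$ in the basis $\Phi_e$ and broadcast their parts of $e$.
2. They run $\Lambda_e$ on $M$.
3. Site $m$ measures $Q$ and broadcasts $q$. The sites apply $P_q'^\dagger$ to $Y$.

The projection onto $\Phi_e$ and the channel $\Lambda_e$ act on different registers. In the branch with outcome $e$, we may therefore apply $\Lambda_e$ first. If it produced $\omega_e$ exactly, then by Fact 4.2 this branch would implement $|X|^{-2}\mathcal E$. The actual branch differs from this map by at most $\delta/|X|^2$ in diamond norm. Summing over the $|X|^2$ branches proves the error bound.

If only site $m$ has an output, it need not broadcast $q$. If also $m=2$, Alice can send her part of $e$ together with her message in $\Lambda_e$. ∎

*Proof of Theorem 1.4.* Apply Proposition 5.2 with $n=\lceil31\cdot2^mD^2/\varepsilon^2\rceil$, which is sufficiently large when $\varepsilon$ is small. Since $\|A\|_1\le\sqrt D\|A\|_F$, the trace distance is at most $\varepsilon$ with probability at least $0.9$. Recording the outcome of a PPT POVM at site $m$ is a PPT channel. Implement it by Theorem 1.6 with $\delta=0.1$. ∎

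*Proof of Corollary 1.7.* The Choi state of a PPT-assisted protocol is obtained by LOCC from the PPT state $\Phi\otimes\sigma$, so it is PPT. The PPT channels form a closed set. Together with Theorem 1.6, this proves the first claim.

The implementable channels form a convex set, since the sites can hold two assisting states and choose between protocols with a shared coin. In finite dimension, a convex set contains the relative interior of its closure. This proves the second claim.

The last two claims follow by applying Theorem 1.6 to each measurement or distillation channel, with error tending to zero. ∎

## 6 Delayed Choice of a PPT State

The keys will be stored as eigenvalues of commuting observables. For an integer $\ell$, call a set $S\subseteq\mathcal I\times[\ell]$ *simple* if it is contained in $\{e\}\times[\ell]$ for some $e$. Call it *mixed* otherwise.

**Lemma 6.1 (A memory for the keys).** For all positive integers $\ell,t$, there is an $m$-partite system $G$ of $O(mt\ell^2|\mathcal I|^2)$ qubits with commuting Hermitian unitaries $O_\nu$, for $\nu\in\mathcal I\times[\ell]$, that have the following properties. Write $O^S=\prod_{\nu\in S}O_\nu$.

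1. If $S\ne\emptyset$, then $\operatorname{Tr}O^S=0$.
2. For each $e$, one product of single-qubit measurements determines $O_{(e,1)},\dots,O_{(e,\ell)}$.
3. If $S$ is simple, then $O^S$ is fixed by every $\Gamma_T$.
4. If $S$ is mixed and $\emptyset\ne U\subseteq[m-1]$, then $N_{S,U}=|(O^S)^{\Gamma_U}|$ is fixed by every $\Gamma_T$, and $\operatorname{Tr}N_{S,U}\le2^{-t}|G|$.

We first derive the proposition from this lemma.

*Proof of Proposition 5.1.* Let $C=QQ'$ be a register at site $m$, where $|Q'|=|R||Q|$. Fix a purification $|\phi\rangle$ of $I/|R|$ on $RC$. For each $T\subseteq[m-1]$ and each $e$, the operator $\omega_e^{\Gamma_T}$ is a state with marginal $I/|R|$. By uniqueness of purifications, there is a unitary $V_{T,e}$ on $C$ such that $V_{T,e}|\phi\rangle$ purifies $\omega_e^{\Gamma_T}$.

**The keys.** Fix $T$. Draw independent Haar unitaries $W$ on $C$ and $U_e$ on $Q'$, for $e\in\mathcal I$. Set
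$$\phi_W=W|\phi\rangle\langle\phi|W^\dagger,\qquad K_e=(I_Q\otimes U_e)V_{T,e}W^\dagger .$$
Write $\mathbb E_T$ for expectation in this experiment.

Conditioned on $U_e$, the key $K_e$ is Haar distributed. Thus $K_e$ is Haar distributed and independent of $U_e$. Substitute $W=K_e^\dagger(I\otimes U_e)V_{T,e}$ and average over $U_e$ to obtain
$$\mathbb E_T[\phi_W\mid K_e]=K_e^\dagger\Big(\omega_e^{\Gamma_T}\otimes\frac{I_{Q'}}{|Q'|}\Big)K_e. \tag{1}$$

Partition the unitary group of $C$ into at most $2^\ell$ measurable cells of operator norm diameter at most $\delta/4$. A volume bound allows $\ell=O(|C|^2\log(1/\delta))$. Use the same partition for every $T$. Let $x_e\in\{\pm1\}^\ell$ label the cell containing $K_e$, and let $x$ be the concatenation of these labels.

**One state for each transpose.** By property 1,
$$\Omega(x)=\frac1{|G|}\prod_\nu(I+x_\nu O_\nu)$$
is a state, and $O_\nu$ takes the value $x_\nu$ in it. Set $M=CG$ and $x^S=\prod_{\nu\in S}x_\nu$. Define a state on $RM$ by
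$$\sigma_T=\mathbb E_T[\phi_W\otimes\Omega(x)]=\frac1{|G|}\sum_S\beta_{T,S}\otimes O^S,\qquad\beta_{T,S}=\mathbb E_T[x^S\phi_W].$$
Write $\sigma_T=L_T+H_T$, where $L_T$ is the sum over simple sets and $H_T$ is the sum over mixed sets.

If $S$ is simple, then $x^S$ is a function of a single key. The law of that key does not depend on $T$, and the key acts at site $m$. Equation (1) therefore gives $\beta_{T,S}=\beta_{\emptyset,S}^{\Gamma_T}$. With property 3, this shows
$$L_T=L_\emptyset^{\Gamma_T}. \tag{2}$$

**Joining the states.** Put
$$\tau=L_\emptyset+\sum_TH_T^{\Gamma_T},\qquad N=I_{RC}\otimes\frac1{|G|}\sum_{U\ne\emptyset}\ \sum_{S\text{ mixed}}N_{S,U}.$$
Property 1 gives $\operatorname{Tr}\tau=1$. By property 4, $N$ is fixed by every $\Gamma_T$, and
$$\eta:=\operatorname{Tr}N\le|R||C|\,2^{m+\ell|\mathcal I|-t}.$$
Choose the least $t$ for which the right-hand side is at most $\delta/4$.

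By (2), for every $T$,
$$\tau^{\Gamma_T}=\sigma_T+\sum_{U\ne\emptyset}H_{T\triangle U}^{\Gamma_U}. \tag{3}$$
Each coefficient $\beta$ is Hermitian and satisfies $\|\beta^{\Gamma_U}\|_{\rm op}\le\|\beta\|_F\le1$. Hence, for mixed $S$,
$$\beta^{\Gamma_U}\otimes(O^S)^{\Gamma_U}\succeq-I_{RC}\otimes N_{S,U}.$$
The sum in (3) is consequently at least $-N$. It follows that
$$\sigma=\frac{\tau+N}{1+\eta}\qquad\text{satisfies}\qquad\sigma^{\Gamma_T}\succeq\frac{\sigma_T}{1+\eta}\succeq0\quad\text{for every }T .$$
Thus $\sigma$ is a PPT state. The case $T=\emptyset$ also gives $\|\sigma-\sigma_\emptyset\|_1\le2\eta\le\delta/2$.

**Reading a key.** In $\Lambda_e$, the sites perform the measurement in property 2 and send their outcomes to site $m$. Site $m$ computes the label, applies a fixed representative of the corresponding cell to $C$, and discards $Q'$. It applies the identity if the label is unused.

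On the state $\phi_W\otimes\Omega(x)$, the measured label is $x_e$ with certainty. The applied unitary is then within $\delta/4$ of $K_e$. For $T=\emptyset$ we have $\operatorname{Tr}_{Q'}(K_e\phi_WK_e^\dagger)=\omega_e$. The output on $\sigma_\emptyset$ is therefore within $\delta/2$ of $\omega_e$ in trace norm, and the output on $\sigma$ is within $\delta$. Our choices of $\ell$ and $t$ give the stated size. ∎

It remains to construct the memory.

*Proof of Lemma 6.1.* A *gadget* consists of two qubits at a site $a<m$ and two qubits at site $m$. In terms of Pauli operators, define
$$u_i=Z_i\otimes Z_i,\qquad v_i=X_i\otimes X_i\qquad(i=1,2),$$
where the tensor product separates the sites. These four operators commute. Hence
$$f=\tfrac12(I+u_1+u_2-u_1u_2),\qquad g=\tfrac12(I+v_1+v_2-v_1v_2)$$
are commuting Hermitian unitaries. Measuring every qubit in the $Z$ basis determines $f$, and measuring every qubit in the $X$ basis determines $g$. Both are fixed by the transpose $\Gamma$ at site $a$.

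For $p,q\in\mathbb F_2^2$, we have $(u^pv^q)^\Gamma=(-1)^{p\cdot q}u^pv^q$. Since
$$p_1p_2+q_1q_2+p\cdot q=(p_1+q_2)(p_2+q_1),$$
it follows that
$$(fg)^\Gamma=\frac14\sum_{p,q}(-1)^{(p_1+q_2)(p_2+q_1)}u^pv^q=2f\,\Pi,\qquad\Pi=\frac{(I+u_1v_2)(I+u_2v_1)}4 .$$
The second equality uses the change of variables $p\mapsto(p_1+q_2,\,p_2+q_1)$. The operator $\Pi$ is a projector of normalized trace $1/4$. It is fixed by $\Gamma$, because each of its four terms has $p\cdot q=0$. Thus
$$|(fg)^\Gamma|=2\Pi\quad\text{is fixed by }\Gamma\text{ and has normalized trace }\tfrac12. \tag{4}$$

Now order the labels $\nu$. For every pair $\nu<\nu'$ with different first coordinates, and every site $a<m$, place $t$ gadgets between $a$ and $m$. Also give site $m$ one extra qubit for each label. Let $O_\nu$ act as $Z$ on its extra qubit, as $f$ on the gadgets in which $\nu$ is the first label, and as $g$ on those in which it is the second.

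These observables commute, and the extra qubits give property 1. On any gadget, $O^S$ acts as $I$, $f$, $g$, or $fg$. It acts as $fg$ exactly when $S$ contains both labels of that gadget. A simple set never does, which gives properties 2 and 3.

If $S$ is mixed and $a\in U$, then $O^S$ acts as $fg$ on at least $t$ gadgets between $a$ and $m$. So $N_{S,U}$ is a tensor product of identities and at least $t$ factors $2\Pi$. Property 4 follows from (4). ∎

## 7 A PPT Measurement for Tomography

Identify the Hermitian $D\times D$ matrices with $\mathbb R^{D^2}$ through an orthonormal basis. In this section, constants in $O(\cdot)$ may depend on the dimensions and on fixed finite sets of matrices and coefficients. They never depend on $n$ or on an input state.

Fix a tensor product $\{E_z\}$ of finite informationally complete POVMs at the sites. There are Hermitian matrices $r_z$ such that
$$\sum_z\operatorname{Tr}(E_zA)\,r_z=A\qquad\text{for every }A. \tag{5}$$
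For $\mathbf z=(z_1,\dots,z_n)$, put $E_{\mathbf z}=\bigotimes_jE_{z_j}$ and $r=r(\mathbf z)=\frac1n\sum_jr_{z_j}$.

Let $\pi$ be the Frobenius projection onto the set of states, which is a $1$-Lipschitz map. Define the positive semidefinite real bilinear form
$$\Sigma_r(K',K)=\sum_{T\subseteq[m-1]}\operatorname{Tr}\Big[\pi(r^{\Gamma_T})\big(K'^{\Gamma_T}K^{\Gamma_T}+K^{\Gamma_T}K'^{\Gamma_T}\big)\Big].$$
The squares of the elements of any orthonormal Hermitian basis sum to $DI$. Hence this form has trace $2^mD$.

For Hermitian $K$, define
$$B(K)=\Big(I+\frac{iK}{\sqrt n}\Big)^{\otimes n},\qquad\Theta(K)=\operatorname{Sym}\Big[\sum_{\mathbf z}e^{-\Sigma_r(K,K)/2}\,E_{\mathbf z}\otimes B(K)\Big],$$
where $\operatorname{Sym}$ averages over conjugation by all permutations of the $2n$ copies. Then $\Theta(0)=I$ and $\Theta(-K)=\Theta(K)^\dagger$.

**Lemma 7.1 (Asymptotic positivity).** Fix a finite set $\mathcal K$ of Hermitian matrices and complex numbers $c_K$. For every $T\subseteq[m-1]$,
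$$\sum_{K,K'\in\mathcal K}\overline{c_{K'}}\,c_K\,\Theta(K-K')^{\Gamma_T}\succeq-O(n^{-1/2})\,I .$$

*Proof of Proposition 5.2.* We will choose a period $p>0$ and an integer $N$, both independent of $n$. Let
$$\mathcal K=\frac{2\pi}p\{0,\dots,N-1\}^{D^2},\qquad\mathcal Y=\frac pN\{0,\dots,N-1\}^{D^2}.$$
For $y\in\mathcal Y$, put
$$M_y=N^{-2D^2}\sum_{K,K'\in\mathcal K}e^{-i\langle K-K',y\rangle}\,\Theta(K-K').$$
Orthogonality of characters gives $\sum_yM_y=I$. By Lemma 7.1, for some $\eta_n=O(n^{-1/2})$ the operators
$$M'_y=\frac{M_y+\eta_nI}{1+\eta_n|\mathcal Y|}$$
form a PPT POVM.

We next find its outcome law. On independent copies of $\rho$, equation (5) gives $\mathbb E\|r-\rho\|_F^2=O(1/n)$. Therefore
$$\operatorname{Tr}[\rho^{\otimes2n}\Theta(K)]=\exp\Big(i\sqrt n\langle K,\rho\rangle-\tfrac12\big[\Sigma_\rho(K,K)-\langle K,\rho\rangle^2\big]\Big)+O(n^{-1/2}).$$
The quadratic form in brackets is nonnegative, since $\Sigma_\rho(K,K)\ge2\operatorname{Tr}(\rho K^2)$. It is the covariance of a centered Gaussian matrix $\xi$ with $\mathbb E\|\xi\|_F^2\le2^mD$.

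Up to total variation $O(n^{-1/2})$, the outcome is thus generated by setting $w=\sqrt n\rho+\xi$ and drawing $y$ with probability
$$N^{-2D^2}\Big|\sum_{K\in\mathcal K}e^{i\langle K,w-y\rangle}\Big|^2 .$$
This law is a product over coordinates. In one coordinate, let $s$ be $(w-y)/p$ reduced to $[-1/2,1/2]$. Its possible values have spacing $1/N$, and each has probability at most $1/(2Ns)^2$. For any fixed $p$ we can therefore choose $N$, uniformly in $w$, so that the coset $y+p\mathbb Z^{D^2}$ contains a point within distance $1$ of $w$ with probability at least $0.99$.

Measure the remaining $n$ copies with $\{E_z\}$ to obtain another estimate $r'$. The combined POVM is PPT. Choose $p>44\sqrt{2^mD}$ so large that $\sqrt n\|r'-\rho\|_F\le p/4$ with probability at least $0.99$ for every $\rho$. By Markov's inequality, $\|\xi\|_F\le10\sqrt{2^mD}$ with probability at least $0.99$.

When all three events occur, the coset contains a point $\widehat w$ with
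$$\|\widehat w-\sqrt n\rho\|_F\le11\sqrt{2^mD}<p/4 .$$
This is the unique point of the coset nearest to $\sqrt n\,r'$, so it can be computed from the outcomes. Output $\widehat\rho=\pi(\widehat w/\sqrt n)$. The success probability is at least $0.97-O(n^{-1/2})$. ∎

The lemma is an operator inequality, so its proof must handle inputs that are entangled across the copies.

*Proof of Lemma 7.1.* Write $\widetilde A=A^{\Gamma_T}$. Since $\Gamma_T$ commutes with $\operatorname{Sym}$, it suffices to bound the expectation in a permutation-invariant state $\psi$ on $2n$ copies.

The operators $\widetilde E_z$ form a POVM, and (5) holds for $\widetilde E_z,\widetilde r_z$. Apply this POVM to each of the first $n$ copies. Let $\psi_{\mathbf z}$ be the conditional state of the other $n$ copies, and put $\varsigma=\pi(\widetilde r)$. Averaging over $\mathbf z$, we have
$$\operatorname{Tr}[\psi\,\Theta(K)^{\Gamma_T}]=\mathbb E\Big[e^{-\Sigma_r(K,K)/2}\operatorname{Tr}\big(\psi_{\mathbf z}B(\widetilde K)\big)\Big]. \tag{6}$$

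**Empirical averages concentrate.** For a matrix $A$, let $A_{\rm av}=\frac1n\sum_jA^{(j)}$ act on the last $n$ copies. We claim that
$$\mathbb E\,\big\|\big(A_{\rm av}-\operatorname{Tr}(\varsigma A)\big)\psi_{\mathbf z}^{1/2}\big\|_F^2=O(1/n). \tag{7}$$
It is enough to treat Hermitian $A$. Assign the value $\operatorname{Tr}(\widetilde r_{z_j}A)$ to each of the first $n$ copies, and assign the outcome of measuring $A$ to each of the others. These $2n$ variables are bounded.

By (5) and permutation invariance, the product of any two distinct variables has the same expectation, namely $\operatorname{Tr}(\psi A^{(1)}A^{(2)})$. Expanding the square shows that the averages of the two halves differ by $O(1/n)$ in mean square. This proves (7) with $\widetilde r$ in place of $\varsigma$.

Let $A$ range over a basis and apply Jensen's inequality. We find that $\widetilde r$ has mean squared distance $O(1/n)$ from the average one-copy marginal of $\psi_{\mathbf z}$. That marginal is a state, so $\mathbb E\|\widetilde r-\varsigma\|_F^2=O(1/n)$. This gives (7).

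**A product rule.** Put $b=I+i\widetilde K/\sqrt n$, $b'=I+i\widetilde K'/\sqrt n$, and $A=\widetilde K'\widetilde K$. Then
$$B(\widetilde K-\widetilde K')=B(\widetilde K')^\dagger B(\widetilde K)\,\Big(I-\frac{(b'^\dagger b)^{-1}A}n\Big)^{\otimes n}.$$
The first two factors have norm $O(1)$. In the last factor, each one-copy term has norm $1+O(1/n)$ and differs from $e^{-A/n}$ by $O(n^{-3/2})$. By telescoping, that factor equals $e^{-A_{\rm av}}+O(n^{-1/2})$ in operator norm.

With $a=\operatorname{Tr}(\varsigma A)$,
$$e^{-A_{\rm av}}-e^{-a}=-\Big(\int_0^1e^{-sA_{\rm av}-(1-s)a}\,ds\Big)(A_{\rm av}-a).$$
The integral has bounded norm. By (7), we may replace $e^{-A_{\rm av}}$ by $e^{-a}$ in (6) at a cost of $O(n^{-1/2})$. Up to an error of this order, $\operatorname{Tr}[\psi\,\Theta(K-K')^{\Gamma_T}]$ is therefore the expectation of
$$e^{-\Sigma_r(K',K')/2}\,e^{-\Sigma_r(K,K)/2}\;\operatorname{Tr}\big[\psi_{\mathbf z}B(\widetilde K')^\dagger B(\widetilde K)\big]\;\exp\Big(\Sigma_r(K',K)-\operatorname{Tr}(\varsigma\widetilde K'\widetilde K)\Big). \tag{8}$$

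**Positivity.** View (8) as a matrix indexed by $(K',K)$. By definition, $\Sigma_r(K',K)$ is a sum of $2^m$ Gram matrices, one of which is $\operatorname{Tr}(\varsigma\widetilde K'\widetilde K)$. The argument of the last exponential is thus positive semidefinite. The trace involving $\psi_{\mathbf z}$ is also a Gram matrix. By the Schur product theorem, (8) is positive semidefinite for every $\mathbf z$. Summing against $\overline{c_{K'}}c_K$ proves the lemma. ∎

## 8 Lower Bounds without Assistance or Interaction

Here $D=d^2$. Let $F_0=I/\sqrt d,F_1,\dots,F_{d^2-1}$ be an orthonormal Hermitian basis for one site.

**Lemma 8.1.** Let $M$ be the POVM recording all outcomes of a protocol on $n$ copies from either class in Proposition 1.5. Then $\operatorname{Tr}J_M(I/D)\lesssim nd^5$.

*Proof of Proposition 1.5.* Let $\rho$ lie in the neighborhood from Fact 4.4. If $c$ is small enough, Fact 4.5 shows that $\rho'=2\rho-I/D$ is separable. Precede the protocol by replacing each copy with $\rho'$ independently with probability $1/2$. The resulting protocol is in the same class.

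This replacement maps $I/D+2\Delta$ to $\rho+\Delta$. Lemma 8.1 therefore gives $\operatorname{Tr}J_M(\rho)\lesssim nd^5$. By Fact 4.4, $nd^5\gtrsim d^{10}/\varepsilon^2$ for all large $d$. For the finitely many other values of $d$, use the bound $n\gtrsim D^2/\varepsilon^2$ of [HHJ+17]. ∎

By Fact 4.3, the directions $F_a\otimes F_0$ and $F_0\otimes F_b$ contribute at most $2nd^4$ to the trace in Lemma 8.1. We bound the directions with $a,b\ge1$ separately for the two classes.

### 8.1 One-Way Protocols with a PPT State

*Proof of Lemma 8.1 for one-way protocols.* Let $\mathcal N$ map Alice's $n$ inputs to her message together with Bob's part of the assisting state $\sigma$. Composing $\mathcal N$ with the input transpose amounts to transposing Alice's effects and replacing $\sigma$ by $\sigma^\Gamma$. This composition is therefore completely positive.

Let $\omega=\mathcal N(I/d^n)$, and restrict to its support. Put $\mathcal N_j(A)=\mathcal N(A^{(j)}/d^{n-1})$. The Choi matrix $C_j=\sum_{a\ge0}F_a^{\mathsf T}\otimes\mathcal N_j(F_a)$ is PPT, has trace $d$, and has output marginal $d\omega$. Applying Fact 4.1 to its partial transpose gives $C_j\preceq I\otimes d\omega$. Hence
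$$\sum_{a\ge0}\|\mathcal N_j(F_a)\|_\omega^2=\operatorname{Tr}(C_j\omega^{-1/2}C_j\omega^{-1/2})\le d\operatorname{Tr}C_j=d^2 .$$

Bob's state is $\omega\otimes I/d^n$. Its derivative in direction $F_a\otimes F_b$ is $\sum_j\mathcal N_j(F_a)\otimes F_b^{(j)}/d^{n-1}$. For $b\ge1$ the summands are orthogonal in the norm of Fact 4.3, so the Fisher information in this direction is at most $d\sum_j\|\mathcal N_j(F_a)\|_\omega^2$. The sum over $a,b$ is at most $nd^5$. ∎

### 8.2 Unassisted Protocols

For a unit vector $\alpha\in(\mathbb C^d)^{\otimes n}$, define real symmetric $n\times n$ matrices
$$\gamma_{ij}=\sum_{a\ge1}\langle F_a^{(i)}\rangle_\alpha\langle F_a^{(j)}\rangle_\alpha,\qquad s_{ij}=\sum_{a\ge1}\langle F_a^{(i)}F_a^{(j)}\rangle_\alpha,\qquad x=s-(d-1/d)I .$$
Then $0\preceq\gamma\preceq s$ and $\operatorname{Tr}\gamma\le n$. The matrix $x$ has zero diagonal and satisfies $x\succeq-dI$. Set $\lambda=3d$ and $h=x^2(\lambda I+x)^{-1}$.

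**Lemma 8.2.** $\operatorname{Tr}h\le2n$.

*Proof.* Fix $i$ and a real vector $w$ with $w_i=0$. Put $S_a=\sum_jw_jF_a^{(j)}$ and $A=\sum_{a\ge1}F_a^{(i)}S_a$. Transpose $A$ on copy $i$, square it, and apply Fact 4.1 on copy $i$. This gives
$$\sum_{a,b}(F_bF_a)^{(i)}S_aS_b\preceq\sum_aS_a^2 .$$
Since $\sum_{a,b}F_bF_a\otimes[F_b,F_a]=I-d\,\mathsf{Swap}$, it follows that
$$A^2\preceq\sum_aS_a^2+(d+1)\|w\|^2I .$$
Taking expectations yields $(\sum_jx_{ij}w_j)^2\le w^{\mathsf T}(\lambda I+x)w$.

The Schur complement formula now gives $[(\lambda I+x)^{-1}]_{ii}\le1/(\lambda-1)$. Because $h=x-\lambda I+\lambda^2(\lambda I+x)^{-1}$, we conclude that $h_{ii}\le\lambda/(\lambda-1)\le2$. ∎

*Proof of Lemma 8.1 for LOCC.* Refine the POVM so that each effect is proportional to the projector onto a product vector $\alpha\otimes\beta$. The squared scores in the directions under consideration sum to $D^2\langle\gamma^\alpha,\gamma^\beta\rangle$.

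Write $x=h+y$, where $y=\lambda x(\lambda I+x)^{-1}$. Then
$$\|y\|_{\rm op}\le\lambda,\qquad y^2\preceq2\lambda h,\qquad\gamma\preceq h+2\lambda I .$$
Together with Lemma 8.2, these bounds give
$$\langle\gamma^\alpha,\gamma^\beta\rangle\le\langle h^\alpha,h^\beta\rangle+6\lambda n\le\langle x^\alpha,x^\beta\rangle+14\lambda n .$$

The quantity $\langle x^\alpha,x^\beta\rangle$ is the expectation in $\alpha\otimes\beta$ of the traceless operator
$$\sum_{i\ne j}(\mathsf{Swap}_{ij}-I/d)\otimes(\mathsf{Swap}_{ij}-I/d).$$
By completeness of the POVM, its average over the outcomes at $I/D$ is zero. These directions therefore contribute at most $14\lambda nD^2=42nd^5$. ∎
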